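\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Robust Finite-Time Consensus with Communication Delays:\\
A Counterexample and a Short Proof for a Corrected Control Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the $H_\infty$ finite-time consensus theorem of Sharifi
(arXiv:2101.10627, Theorem 12). The theorem is false as stated, so it has no
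proof at full strength. A two-agent system satisfies all its hypotheses and
violates each of its conclusions. After the control law is changed, by removing
the network average and saturating the delayed term, all the conclusions hold
under the original hypotheses and with the original gains. The proof consists of
two completions of squares and one integration. The changed law needs current
network-wide information, and we show that the claimed settling-time bound cannot
be met with delayed neighbor information alone. If the consensus error is
normalized and the whole disturbance matrix obeys the bound imposed on its
disagreement part, the same estimate gives two more results. The original law
yields exponential consensus with the claimed $H_\infty$ level, and a distributed
law yields finite-time consensus at the origin with that level under unknown
bounded delays.
\end{abstract}

\section{Introduction}

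A network of agents reaches consensus when their states agree. In cooperative
robotics and sensor networks, one would like this to happen by a known time,
although messages arrive late and the agents are disturbed.

Without delays, finite-time convergence follows from an inequality
$\dot V\le-kV^{1/\alpha}$ with $\alpha>1$ \cite{bhat}. Moulay et al.\
\cite{moulay} extended this approach to time-delay systems through Lyapunov
functionals. Yang and Wang \cite{yang} proposed a Razumikhin version, which asks
for the inequality only when the present value of $V$ dominates its recent past.
Efimov et al.\ \cite{efimov} showed that this version is incorrect and gave a
necessary condition for finite-time stability. The obstruction is that a delayed
term keeps acting after the current state has reached zero. One way around it is
to dominate that term by a discontinuous feedback, as in Liu \cite{liu}.

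Disturbances are commonly handled by an $H_\infty$ bound, obtained from a
dissipation inequality \cite{schaft}. Sharifi \cite{sharifi} combined this with
the criterion of \cite{yang}. Her main result, \cite[Theorem 12]{sharifi}, asserts
that three matrix inequalities guarantee finite-time consensus, an $H_\infty$
level and a settling-time bound for a continuous delayed control law. We use the
numbering of the arXiv version. A faulty lemma would leave open the possibility of
another and simpler proof. We show that there is none, and give a short proof of a
corrected statement.

The paper makes three contributions. 1) We disprove all three conclusions for the
original law (Theorem~\ref{th:false}). The settling-time bound fails for every
choice of gains (Proposition~\ref{pr:general}). 2) We prove all three conclusions,
under the original hypotheses, for a modified law that uses current network-wide
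information (Theorem~\ref{th:main}). The proof needs no Razumikhin theorem, model
transformation, Hermite--Hadamard inequality or Schur complement. 3) For a
normalized consensus error and a bound on the whole disturbance matrix, we prove
exponential consensus and the $H_\infty$ level for the original law
(Theorem~\ref{th:orig}). Under the same restrictions we prove finite-time
consensus and the $H_\infty$ level for a distributed law (Theorem~\ref{th:dist}).

The closest earlier work is \cite{efimov}. The mechanism behind
Theorem~\ref{th:false}(a) and Proposition~\ref{pr:general}(b) is theirs. The other
two failures have a different cause, namely the network average. The Lyapunov
function and the completions of squares are standard and are also used in
\cite{sharifi}. Delayed terms that vanish with the current state already appear in
\cite{moulay}. We do not treat the leader-follower, partial-access or stochastic
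variants in \cite{sharifi}.

Section~\ref{s:pre} fixes the notation and the model. Section~\ref{s:main}
contains the counterexample, the corrected theorem and the result for the original
law. Section~\ref{s:dist} treats distributed control. Sections~\ref{s:ex} and
\ref{s:con} give an example and the conclusions.

\section{Preliminaries}\label{s:pre}

\subsection{Communication Graph}

There are $N\ge2$ agents. Their graph is connected and undirected, or strongly
connected and balanced. It has adjacency coefficients $a_{ij}$ and Laplacian $L$.
Thus $\ker L=\operatorname{span}\{\one\}$ and $\one^\top L=0$. We write $|\cdot|$
for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

\subsection{Lemmas and Definitions}

Fix $\alpha>1$ and $\gamma>1$. For a vector $y$ of any dimension, put
\[
p=\frac1{2\alpha-1},\qquad c=\frac{1+p}2=\frac{\alpha}{2\alpha-1},\qquad
\psi(y)=|y|^{p-1}y,\quad \psi(0)=0 .
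\]
Then $p,c\in(0,1)$, the convex function $|y|^{1+p}$ is continuously
differentiable, and
\begin{equation}\label{psi}
\nabla|y|^{1+p}=2c\,\psi(y),\qquad
|\psi(y)|^2=|y|^{2p}=\bigl(|y|^{1+p}\bigr)^{1/\alpha}.
\end{equation}
For $r\ge0$, let $\sat_r(y)=y$ if $|y|\le r$, and $\sat_r(y)=ry/|y|$ otherwise.
This map is continuous in $(r,y)$, and $|\sat_r(y)|\le r$.

The following lemma is standard \cite{bhat,schaft}.

\begin{lemma}\label{le:int}
Let $k\ge1$ and let $W\ge0$ be locally absolutely continuous. Suppose that
measurable signals $\zeta,z,w$ satisfy, almost everywhere,
\[
\dot W\le-k|\zeta|^2+\gamma^2|w|^2,\qquad |\zeta|^2\ge W^{1/\alpha},\qquad
|\zeta|\ge|z| .
\]
If $w=0$, then $W(t)=0$ for all
$t\ge\frac{\alpha}{k(\alpha-1)}W(0)^{(\alpha-1)/\alpha}$. If $W(0)=0$, then
$\int_0^T|z|^2dt\le\gamma^2\int_0^T|w|^2dt$ for all $T$.
\end{lemma}

\begin{proof}
If $w=0$, then $W$ is nonincreasing. While it is positive, the derivative of
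$W^{(\alpha-1)/\alpha}$ is at most $-k(\alpha-1)/\alpha$. This proves the first
claim. For the second, integrate the inequality and use $W(T)\ge0$.
\end{proof}

\subsection{Model Description}

Agent $i$ has state $x_i\in\R^n$ and nominal dynamics
$\dot x_i=f_i(x_i)+\varphi_i(x_i)u_i$. Let $X,F,U$ stack the $x_i,f_i,u_i$, and
let $\Phi=\diag(\varphi_i)$. With a disturbance $w$, the network is
\begin{equation}\label{sys}
\dot X=F(X)+\Phi(X)U+G(X)w .
\end{equation}

\begin{assumption}\label{as}
The matrices $\varphi_i(x_i)$ are invertible. The communication delays are
measurable and satisfy $0\le\tau_{ij}(t)\le d$, where $d>0$. The matrix $G$ is
continuous, $w$ is locally square integrable, and initial histories on $[-d,0]$
are continuous.
\end{assumption}

This assumption is in force throughout. Apart from the term $Gw$, each closed loop
used in our theorems has a right-hand side that is continuous in the state and
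grows sublinearly. Carath\'eodory solutions therefore exist \cite{hale}, and they
are global if $w=0$ or $G$ is bounded. Our theorems apply to every solution on its
interval of existence.

\section{$H_\infty$ Consensus Control}\label{s:main}

Let $M\in\R^{(N-1)\times N}$ have kernel $\operatorname{span}\{\one\}$. This covers
the eigenvector constructions in \cite{sharifi}. We call $M$ \emph{normalized} if
$MM^\top=m^2I$ for some $m>0$. Put $\cM=M\otimes I_n$ and
\[
e=\cM X,\qquad z=\psi(e),\qquad V=|e|^{1+p}.
\]
These are the consensus error, the performance variable and the Lyapunov function
of \cite{sharifi}. The pseudoinverse $\cM^+$ satisfies $\cM\cM^+=I$, and
$\Pi=\cM^+\cM$ subtracts the network average from each agent's state.

\begin{definition}\label{def}
A control law achieves \emph{$H_\infty$ finite-time consensus with level $\gamma$}
if both of the following hold.
\begin{enumerate}
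\item For $w=0$ and every initial history, there is $T_c<\infty$ with $e(t)=0$ for
all $t\ge T_c$.
\item For the zero initial history, every $w$ and every $T$,
\begin{equation}\label{gain}
\int_0^T|z|^2\,dt\le\gamma^2\int_0^T|w|^2\,dt .
\end{equation}
\end{enumerate}
\end{definition}

In place of item 1, \cite[Definition 11]{sharifi} asks only that $e(t)\to0$ as
$t\to T_c$. Our counterexample violates this weaker requirement too.

For gains $K_1,K_2\in\R^{n\times n}$, define
\begin{gather*}
R=-\cM(I_N\otimes K_1)\cM^+=-I_{N-1}\otimes K_1,\qquad
S=-\cM(L\otimes K_2)\cM^+=-(MLM^+)\otimes K_2,\\
P=\cM^{+\top}\cM^+,\qquad
\mu_1=\lambda_{\min}(P)^{\frac{p-1}2},\qquad
\mu_2=\lambda_{\max}(P)^{\frac{p-1}2},\qquad
\nu=[n(N-1)]^{\frac{\alpha-1}\alpha}\ge1 .
\end{gather*}
The hypotheses of \cite[Theorem 12]{sharifi} are that, for some $Q\ge0$ and
$a,b>0$,
\begin{gather}
\cM G(X)G(X)^\top\cM^\top\le Q\quad\text{for all }X,\label{C1}\\
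q:=\Lambda+\frac{\lambda_{\max}(Q)}{\gamma^2-1}+\frac{bd}2(\nu+1)
+ac^2\mu_2^2\nu+1<0,\label{C2}\\
\lambda_{\min}(P)(R+R^\top)-bI+Q\le0,\label{C3}
\end{gather}
where $\Lambda=\lambda_{\max}[c\mu_1(R+R^\top)+a^{-1}S^\top S]$. The claimed
conclusion is that the law
\begin{equation}\label{old}
U=-\Phi^{-1}\bigl[F+(I_N\otimes K_1)\psi(X(t))+(L\otimes K_2)\psi(X(t-d))\bigr]
\end{equation}
achieves $H_\infty$ finite-time consensus with level $\gamma$, and that
\begin{equation}\label{Tc}
T_c\le\frac{\alpha}{|q|(\alpha-1)}\,V(0)^{\frac{\alpha-1}\alpha}.
\end{equation}

\subsection{Failure of the Original Statement}

Under \eqref{old}, the closed loop and the error equation are
\begin{align}
\dot X&=-(I_N\otimes K_1)\psi(X(t))-(L\otimes K_2)\psi(X(t-d))+Gw,\label{oldX}\\
\dot e&=|X(t)|^{p-1}Re(t)+|X(t-d)|^{p-1}Se(t-d)+\cM Gw,\label{olde}
\end{align}
where a term is read as zero when the corresponding $X$ vanishes.

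\begin{theorem}\label{th:false}
Take $N=2$, $n=1$, $F=0$, $\Phi=I$, $d=1$, $\alpha=3/2$, $\gamma=\sqrt2$, and
\[
L=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\quad
M=\frac{[\,1\;\;{-1}\,]}{\sqrt2},\quad K_1=4,\quad K_2=-\frac12,\quad
G=\frac1{\sqrt2}\begin{bmatrix}h+1\\h-1\end{bmatrix},
\]
with $h=\sqrt{256^2-1}$. Then \eqref{C1}--\eqref{C3} hold with $Q=a=b=1$, but the
law \eqref{old} behaves as follows.
\begin{enumerate}
\item[(a)] For $w=0$ and the constant history $M^\top$, we have $e(t)>16^{-t-2}$
for all $t\ge0$.
\item[(b)] For the zero history and $w(t)=t/16$ on $[0,1]$, we have $z=2w$ on
$[0,1]$.
\end{enumerate}
Hence both items of Definition~\ref{def} and the bound \eqref{Tc} fail.
\end{theorem}

\begin{proof}
Here $p=1/2$, $c=3/4$, $R=-4$, $S=P=\mu_1=\mu_2=\nu=1$, $MG=1$ and $|G|=256$. So
\eqref{C1} is an equality, $q=-5+1+1+\frac9{16}+1=-\frac{23}{16}$, and the left
side of \eqref{C3} is $-8$.

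(a) By \eqref{oldX}, $(x_1+x_2)^2$ is nonincreasing, so it stays zero. Hence
$|X|=|e|$ and
\[
\dot e(t)=-4\psi(e(t))+\psi(e(t-1)),\qquad e=1\text{ on }[-1,0].
\]
Let $\rho(t)=16^{-t-2}$, so that $e>\rho$ on $[-1,0]$. At a first time $t_0$ with
$e(t_0)=\rho(t_0)$, we would have $\dot e(t_0)\le\dot\rho(t_0)<0$. But the equation
gives $\dot e(t_0)>-4\sqrt{\rho(t_0)}+\sqrt{\rho(t_0-1)}=0$, a contradiction.

(b) On $[0,1]$ the delayed term vanishes, so $\dot X=-4\psi(X)+Gw$. This equation
has only one solution with $X(0)=0$, because $\psi$ is a multiple of the gradient
of a convex function and hence monotone. The solution is $X=t^2G/64$. Indeed,
$|X|=4t^2$ and $\psi(X)=tG/128$, so both sides equal $tG/32$. Thus $e=t^2/64$ and
$z=t/8=2w$. Since $2>\gamma$, inequality \eqref{gain} fails for $T=1$.
\end{proof}

The failure is not confined to special parameters.

\begin{proposition}\label{pr:general}
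Consider \eqref{old} with $w=0$, any of the graphs above, any $M$ and any gains.
\begin{enumerate}
\item[(a)] For every $T>0$ there is a constant history with $V(0)=1$ for which
$e(t)\ne0$ on $[0,T]$. Thus no bound on $T_c$ in terms of $V(0)$ is valid.
\item[(b)] If $K_2$ is invertible and $e(t)=0$ for all large $t$, then $e=0$ on
$[-d,\infty)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take a constant history $X_0$ with $|\cM X_0|=1$. By adding a common vector to
all agents, we can make $r=|X_0|$ as large as we wish. While $|X-X_0|\le r/2$,
equation \eqref{oldX} gives $|\dot X|\le(\|K_1\|+\|L\|\|K_2\|)(2r)^p$. For large
$r$ this is less than $r/(2T)$, so $|X|\ge r/2$ on $[-d,T]$. While
$|e-e(0)|\le1/2$ and $t\le T$, equation \eqref{olde} then gives
$|\dot e|\le2(\|R\|+\|S\|)(r/2)^{p-1}$. For large $r$ this is less than $1/(2T)$,
so $|e|\ge1/2$ on $[0,T]$.

(b) The Laplacian is invertible on $\one^\perp$, so $S$ is invertible. If $e=0$ on
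$[T,\infty)$ with $T\ge0$, then \eqref{olde} gives $e=0$ on $[T-d,\infty)$. Repeat
this step.
\end{proof}

\begin{remark}
The two parts reflect two errors in the argument of \cite{sharifi}. The passage
from its (21) to its (22) substitutes $X=\cM^+e$, which holds only when the network
average is zero. Its Lemma 2 is the criterion refuted in \cite{efimov}.
\end{remark}

\subsection{Corrected Consensus Algorithm}

Consider the law
\begin{equation}\label{new}
U=\Phi^{-1}\bigl[-F+\cM^+\bigl(\mu_1Rz(t)+\mu_2v(t)\bigr)\bigr],\qquad
v(t)=\sat_{|Sz(t)|}\bigl(Sz(t-d)\bigr).
\end{equation}
To compare it with \eqref{old}, write $v(t)=\theta(t)Sz(t-d)$ with
$\theta(t)\in[0,1]$. If $M$ is normalized, then $\mu_1=\mu_2=m^{1-p}$ and
$\mu_1\cM^+z=\psi(\Pi X)$, so \eqref{new} reads
\[
U=-\Phi^{-1}\bigl[F+(I_N\otimes K_1)\psi(\Pi X(t))
+\theta(t)(L\otimes K_2)\psi(\Pi X(t-d))\bigr].
\]
Thus $X$ has been replaced by $\Pi X$, and the factor $\theta$ has been inserted.
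With $\theta\equiv1$, the resulting error equation is exactly (22) of
\cite{sharifi}. The next theorem does not require $M$ to be normalized.

\begin{theorem}\label{th:main}
Suppose that \eqref{C1} and \eqref{C2} hold. Then the law \eqref{new} achieves
$H_\infty$ finite-time consensus with level $\gamma$, and
\[
T_c\le\frac{\alpha}{(1+|q|)(\alpha-1)}\,V(0)^{\frac{\alpha-1}\alpha}.
\]
In particular, \eqref{Tc} holds. Condition \eqref{C3} is not needed.
\end{theorem}

We state the only estimate separately, because it is used again below.

\begin{lemma}\label{le:key}
Suppose that \eqref{C2} holds. Let the matrices $A,B,H$ satisfy
\[
c\mu_1(A+A^\top)+a^{-1}B^\top B\le\Lambda I,\qquad \|H\|^2\le\lambda_{\max}(Q).
\]
Then, for all vectors $\zeta,v,w$ of matching dimensions,
\begin{equation}\label{key}
2c\,\zeta^\top(\mu_1A\zeta+\mu_2v+Hw)\le
-(1+|q|)|\zeta|^2+a^{-1}\bigl(|v|^2-|B\zeta|^2\bigr)+\gamma^2|w|^2 .
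\end{equation}
\end{lemma}

\begin{proof}
The first hypothesis and two uses of $2st\le s^2+t^2$ give
\begin{align*}
2c\mu_1\zeta^\top A\zeta&\le\Lambda|\zeta|^2-a^{-1}|B\zeta|^2,\\
2c\mu_2\zeta^\top v&\le ac^2\mu_2^2|\zeta|^2+a^{-1}|v|^2,\\
2c\,\zeta^\top Hw&\le\frac{\lambda_{\max}(Q)}{\gamma^2-1}|\zeta|^2
+c^2(\gamma^2-1)|w|^2 .
\end{align*}
Add these inequalities. By \eqref{C2} and $\nu\ge1$, the coefficients of
$|\zeta|^2$ sum to at most $q-1=-(1+|q|)$. Finally, $c^2(\gamma^2-1)\le\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The error satisfies $\dot e=\mu_1Rz+\mu_2v+\cM Gw$ with $|v|\le|Sz|$, and
$\dot V=2c\,z^\top\dot e$ by \eqref{psi}. Lemma~\ref{le:key} with
$(A,B,H)=(R,S,\cM G)$ and $\zeta=z$ therefore gives
\[
\dot V\le-(1+|q|)|z|^2+\gamma^2|w|^2 .
\]
Since $|z|^2=V^{1/\alpha}$, Lemma~\ref{le:int} completes the proof.
\end{proof}

\begin{remark}
Neither change can be omitted. If the average is removed but $\theta\equiv1$, then
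Theorem~\ref{th:false}(a) persists, since that solution has zero average. If
$\theta$ is inserted but the average is kept, then the proofs of
Theorem~\ref{th:false}(b) and Proposition~\ref{pr:general}(a) apply unchanged.
\end{remark}

\begin{remark}
The proof uses only $|v|\le|Sz|$. Hence $Sz(t-d)$ in \eqref{new} may be replaced by
any measurable signal, including one built from unknown, nonuniform and
time-varying delays. The price is access to $e(t)$, which involves the current
network average. The law \eqref{old} also uses current global information, but only
the scalar $|X(t)|$.
\end{remark}

\subsection{What the Original Algorithm Achieves}

For the remaining positive results, $M$ is normalized, as in the simulation of
\cite{sharifi}. Put $\mu=\mu_1=\mu_2=m^{1-p}$ and
\begin{equation}\label{AB}
A=-I_N\otimes K_1,\qquad B=\|L\|\,I_N\otimes K_2 .
\end{equation}
These matrices satisfy the first hypothesis of Lemma~\ref{le:key}. Indeed,
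$\hat L=MLM^+$ represents $L$ in an orthonormal basis of $\one^\perp$, so there is
a unit vector $u$ with $|\hat Lu|=\|L\|$. Testing the matrix that defines $\Lambda$
on the vectors $u\otimes\xi$, $\xi\in\R^n$, gives
\[
-c\mu(K_1+K_1^\top)+a^{-1}\|L\|^2K_2^\top K_2\le\Lambda I_n,
\]
which is the required inequality in each diagonal block.

Theorem~\ref{th:false}(b) exploits the component of $G$ that moves the average, and
\eqref{C1} does not restrict this component. We therefore use the condition
\begin{equation}\label{C1s}
m^2\|G(X)\|^2\le\lambda_{\max}(Q)\quad\text{for all }X .
\end{equation}
It follows from \eqref{C1} when $\Pi G=G$, because then $\|\cM G\|=m\|G\|$.

\begin{theorem}\label{th:orig}
Let $M$ be normalized, let \eqref{C2} hold, and apply the original law \eqref{old}.
If $w=0$, then $X$ and $e$ tend to zero exponentially, at a rate that may depend on
the initial history. If \eqref{C1s} holds, then every zero-history response
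satisfies \eqref{gain}.
\end{theorem}

\begin{proof}
Put $\zeta=\psi(mX)$ and $W=|mX|^{1+p}$. Then \eqref{oldX} becomes
\[
m\dot X=\mu A\zeta+\mu v+mGw,\qquad v(t)=-(L\otimes K_2)\zeta(t-d),
\]
and $|v(t)|\le|B\zeta(t-d)|$. Choose $\varepsilon>0$ with
$(\exp(\varepsilon d)-1)\|B\|^2\le a|q|$. Define the usual weighted Krasovskii term
\cite{gu}
\[
J(t)=a^{-1}\int_{t-d}^t\exp\bigl(\varepsilon(s-t+d)\bigr)\,|B\zeta(s)|^2\,ds .
\]
It satisfies
\[
\dot J\le-\varepsilon J+a^{-1}\bigl(|B\zeta(t)|^2-|B\zeta(t-d)|^2\bigr)
+|q|\,|\zeta(t)|^2 .
\]
Bound $\dot W$ by Lemma~\ref{le:key}, with $H=mG$ if \eqref{C1s} holds and with
$H=0$ if $w=0$. For $E=W+J$ we obtain
\[
\dot E\le-|\zeta|^2-\varepsilon J+\gamma^2|w|^2 .
\]
Since $|e|\le m|X|$, we have $|z|\le|\zeta|$. Integration from the zero history
therefore gives \eqref{gain}. If $w=0$, then $E$ is nonincreasing, and we may
assume $E(0)>0$. Then $|\zeta|^2=W^{1/\alpha}\ge E(0)^{1/\alpha-1}W$, so
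$\dot E\le-\min\{\varepsilon,E(0)^{1/\alpha-1}\}E$.
\end{proof}

\begin{remark}
By Theorem~\ref{th:false}(a), convergence can be no faster than exponential. By
Theorem~\ref{th:false}(b), condition \eqref{C1s} cannot be replaced by \eqref{C1}.
The normalization cannot simply be dropped either. Take an undirected graph with
$N\ge3$, and let $n=1$, $G=0$, $Q=0$, $K_1=1$ and $K_2=-1/\lambda$, where $\lambda$
is a positive eigenvalue of $L$. An eigenvector for $\lambda$ is then an
equilibrium of \eqref{oldX} with $e\ne0$. Start with orthonormal eigenvectors as
the rows of $M$, and multiply one row by $\sigma>1$. This leaves $R$, $S$ and
$\mu_2$ unchanged and makes $\mu_1=\sigma^{1-p}$. So \eqref{C1}--\eqref{C3} hold
for large $\sigma$.
\end{remark}

\section{Distributed Finite-Time Consensus}\label{s:dist}

A bound of the form \eqref{Tc} cannot be obtained from delayed neighbor
information, whatever control law is used.

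\begin{proposition}\label{pr:info}
Let $w=0$. Consider a control law with unique solutions under which $\dot x_i(t)$
is determined by $t$, by $x_i$ on $[-d,t]$, and by the other states on $[-d,t-d]$.
There is no constant $C$ such that, for every initial history, $e(t)=0$ for all
$t\ge CV(0)^{(\alpha-1)/\alpha}$.
\end{proposition}

\begin{proof}
Let the history of agent $i$ vanish on $[-d,-d/2]$ and then move linearly to
$x_i(0)=\xi_i$. During $[0,d/2]$, each agent sees only zeros from the others, so
$x_i(t)=g_i(t,\xi_i)$ for some function $g_i$. Suppose that $C$ exists, and fix
$t\in(0,d/2]$. Taking $\xi_1=\xi$ and $\xi_2=\dots=\xi_N=\xi'$ shows that
$g_1(t,\xi)=g_2(t,\xi')$ for all $\xi$ close enough to $\xi'$. Hence $g_1(t,\cdot)$
is locally constant, and so constant on $\R^n$. This contradicts
$g_1(t,\xi)\to\xi$ as $t\downarrow0$.
\end{proof}

A distributed law does exist if the settling time may depend on the full initial
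state. Let
\begin{equation}\label{dist}
\begin{aligned}
\eta_i(t)&=K_2\sum_ja_{ij}\bigl[\psi(x_i(t))-\psi(x_j(t-\tau_{ij}(t)))\bigr],
\qquad r_i(t)=\|L\|\,|K_2\psi(x_i(t))|,\\
u_i&=-\varphi_i^{-1}\bigl[f_i+K_1\psi(x_i)+\sat_{r_i}(\eta_i)\bigr].
\end{aligned}
\end{equation}
Apart from design constants, agent $i$ uses only its own state and the messages it
receives. It need not know the delays.

\begin{theorem}\label{th:dist}
Let $M$ be normalized, and let \eqref{C2} and \eqref{C1s} hold. Then \eqref{dist}
achieves $H_\infty$ finite-time consensus with level $\gamma$ for all delays
allowed by Assumption~\ref{as}. If $w=0$, then $X(t)=0$ for all
\[
t\ge\frac{\alpha}{(1+|q|)(\alpha-1)}
\Bigl(\sum_i|mx_i(0)|^{1+p}\Bigr)^{\frac{\alpha-1}\alpha}.
\]
\end{theorem}

\begin{proof}
Put $W=\sum_i|mx_i|^{1+p}$. Let $\zeta$ and $v$ stack the vectors $\psi(mx_i)$ and
$-m^p\sat_{r_i}(\eta_i)$. With the matrices \eqref{AB}, we have
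$m\dot X=\mu A\zeta+\mu v+mGw$ and $|v|\le|B\zeta|$. Lemma~\ref{le:key} gives
$\dot W\le-(1+|q|)|\zeta|^2+\gamma^2|w|^2$. The functions $s^{1/\alpha}$ and $s^p$
are subadditive on $[0,\infty)$. Hence $|\zeta|^2=\sum_i|mx_i|^{2p}$ is at least
$W^{1/\alpha}$, and also at least $|mX|^{2p}\ge|z|^2$. Now apply
Lemma~\ref{le:int}.
\end{proof}

As with \eqref{old}, agreement takes place at the origin and is driven by $K_1$.
Condition \eqref{C2} makes the delayed coupling harmless; it does not make it
useful.

\section{Example}\label{s:ex}

Return to the system and the constant history of Theorem~\ref{th:false}(a). The
claimed bound \eqref{Tc} is $48/23$, whereas under \eqref{old} the error never
vanishes. For the corrected law \eqref{new}, Theorem~\ref{th:main} gives
$T_c\le16/13$. The solution can also be found exactly. Since $V$ is nonincreasing,
$|z(t)|\le1=z(t-1)$ on $[0,1]$. Thus $\dot e=-4\sqrt e+\sqrt e$ while $e>0$, and
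\[
e(t)=\bigl(1-\tfrac32t\bigr)^2\quad\text{for }0\le t\le\tfrac23,\qquad
e(t)=0\quad\text{for }t\ge\tfrac23 .
\]

\section{Conclusions}\label{s:con}

The main theorem of \cite{sharifi} does not hold for its control law. Its
hypotheses do imply all its conclusions for the law \eqref{new}, by the single
estimate \eqref{key}. That law uses current global information, and its
settling-time bound is out of reach when all information about other agents is
delayed by $d$. For normalized $M$ and under \eqref{C1s}, the original law retains
exponential consensus and the $H_\infty$ level, and the distributed law
\eqref{dist} attains finite-time consensus at the origin with the same level.

\end{document}
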